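# Nuisance-Free Front-Door Learners Need Exactly Seven Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under back-door adjustment, two units that share a covariate value give a moment condition for the treatment effect with no nuisance function in it. We ask how many units the front-door (FD) effect needs. With a binary mediator the answer is seven, and with a $K$-valued mediator it is $2K+3$. With one unit fewer, the FD assumptions together with a constant effect leave the same worst-case ambiguity as Manski's assumption-free bounds. The count follows from a general rule: a multi-affine formula on an event tree needs one unit for each node on which it still depends when that node cannot be reached. This number $\kappa$ also determines minimax rates. For a common effect in $J$ equally likely strata, the squared error is of order $\min\{1,\,1/n+J^{\kappa-1}/n^{\kappa}\}$. For a smooth heterogeneous effect whose nuisances may jump, we obtain matching upper and lower bounds without logarithmic gaps. Below the oracle threshold, the FD effect is polynomially harder to learn than the back-door effect.

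**Keywords:** Front-door adjustment, Heterogeneous treatment effects, R-Learner, Fixed effects, Event trees, Minimax rates

## 1 Introduction

A causal effect is often simpler than the functions used to adjust for confounding. The R-Learner (Robinson, 1988; Nie and Wager, 2021) exploits this under back-door adjustment. For the front-door criterion (Pearl, 1995), Jung (2025) writes the conditional effect as a product $\tau=b\gamma_g$ and builds the FD-R-Learner from one R-Learner for each link of the pathway. That construction exploits simplicity of the links. It leaves open whether the front door has an identity of its own that exploits simplicity of $\tau$ alone.

For a concrete instance, suppose patients choose whether to join a reminder program ($X$), which affects recovery ($Y$) only through adherence ($Z$). The covariate $C$ is the clinic, and each clinic contributes a few patients. Enrollment, adherence and recovery rates may vary arbitrarily across clinics. If $X$ were unconfounded within clinics, two patients per clinic would identify a common effect. How many does front-door adjustment need?

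We answer this question and derive its consequences for estimation.

1. **Seven units.** Seven units give an exact pseudo-outcome for $\tau(C)$. With six, common effects $t$ and $-t$ can be observationally equivalent for every $0<t<1/2$, and the constant $1/2$ is sharp (Thm. 1).
2. **A counting rule.** For every multi-affine formula on an event tree, the required number of units is the number $\kappa$ of *essential nodes* (Thm. 2). This covers discrete g-formulas and mediation formulas.
3. **Minimax rates.** The same $\kappa$ gives the exact rate with many strata (Thm. 3), and with continuous covariates and discontinuous nuisances (Thm. 4). As a consequence, the pathway modeling behind the FD-R-Learner can gain a polynomial factor (Cor. 1).

§3 treats the front door, §4 the counting rule, and §5 the rates. Proofs are in the Supplement.

### 1.1 Related works

Removing stratum-specific parameters by comparisons within strata is classical (Mantel and Haenszel, 1959; Greenland and Robins, 1985). Bonhomme (2012) gives a general method for finding such moment conditions. Their link with polynomial degree goes back to Halmos (1946). McCormack (2025) shows that the least sample size admitting an unbiased multinomial test is the least degree of a separating polynomial. We use the same correspondence. Our contribution is to compute the degree for a class of causal formulas and to determine what is lost below it.

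The closest sharp rates concern the back-door effect. Zeng et al. (2024) prove the rate $1/n+J/n^2$ for a common effect in $J$ strata, which corresponds to $\kappa=2$ in Thm. 3. Kennedy et al. (2024) obtain the pointwise rate with Hölder nuisances under conditions on the design. Liu and Neykov (2026) treat global losses, and Hou and Li (2026) treat uniform and rough designs. At $\kappa=2$, Thm. 4 has the exponent of Kennedy et al. For the front door, Fulcher et al. (2020) and Jung (2025) give guarantees that rely on accurate nuisance fits.

Our lower bounds borrow moment matching (Lepski et al., 1999), independent mixtures over small cells (Robins et al., 2009), and Assouad's lemma for mixtures (Bonvini et al., 2023). The added ingredient is a multiscale Markov construction that hides the variation of a smooth effect *inside* each cell.

| | Effect | Nuisances | Guarantee |
|---|---|---|---|
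| Zeng et al. | back-door | arbitrary by stratum | minimax rate |
| Kennedy et al.; Liu and Neykov; Hou and Li | back-door | Hölder | minimax rates |
| Jung | front-door | assumed learnable | upper bounds |
| **This paper** | every tree formula | arbitrary by stratum, or with jumps | exact group size, minimax rates |

## 2 Problem Setup

We observe units $V=(C,X,Z,Y)$ satisfying the conditional FD criterion. Here $X$ and $Y$ are binary, and $Z\in\{0,\dots,K-1\}$ with $K=2$ unless stated otherwise. An outcome in $[0,1]$ reduces to a binary one by a Bernoulli draw. Following Jung (2025), write

$$e_x(c)=\Pr(X=x\mid c),\qquad q(z\mid xc)=\Pr(Z=z\mid x,c),\qquad m(zxc)=\mathbb E[Y\mid z,x,c].$$

Let $\eta(c)$ collect these values. The conditional effect is

$$\tau(C)=\sum_{z,x}\{q(z\mid 1C)-q(z\mid 0C)\}\,e_x(C)\,m(zxC).\tag{1}$$

For $K=2$, Jung's decomposition is $\tau=b\gamma_g$, where

$$b(C)=q(1\mid 1C)-q(1\mid 0C),\quad g(xC)=m(1xC)-m(0xC),\quad \gamma_g(C)=\sum_x e_x(C)g(xC).$$

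Let $\Theta$ be the set of values $\eta$ for which all outcomes $(x,z,y)$ have positive probability, and let $P_\eta$ be the corresponding law. Every measurable map $c\mapsto\eta(c)$ arises from an FD model: let the latent confounder be a copy of the treatment that the unit would naturally take. Our lower bounds are therefore statements about causal models.

**Assumptions for theoretical guarantees.** Thms. 1 and 2 use only (A1). Thm. 3 adds (A2), and Thm. 4 uses all four.

- **(A1)** Given their covariates, units are independent with laws $P_{\eta(C)}$, where $\eta(C)\in\Theta$.
- **(A2)** $\Pr(X=x,Z=z\mid C)\ge c_0$ for a fixed $c_0\in(0,1/(2K))$.
- **(A3)** The covariates are i.i.d. on $[0,1]^d$ with density in $[1/L,L]$, and $\tau$ has $\beta$-Hölder norm at most $L$. Here $L>1$ is fixed.
- **(A4)** For a fixed $0<\alpha\le\min(1,\beta)$ and every $u\in\mathbb R^d$,
$$\int|\eta(c+u)-\eta(c)|^2\,dc\le L|u|^\alpha .$$

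In (A4), $\eta$ carries the maximum norm, and the integral is over $c$ with $c,c+u\in[0,1]^d$. The condition allows jumps. It covers bounded variation ($\alpha=1$) and $L_2$-Sobolev smoothness $s\le1/2$ ($\alpha=2s$). Constants in $\lesssim$ and $\asymp$ depend only on the formula and the fixed model parameters.

A *stratum* is a value of $C$, and a *population* is a law $\Pi$ of $\eta(C)$ on $\Theta$. Sampling more and more strata, with $k$ units in each, reveals

$$P^k_\Pi=\int P_\eta^{\otimes k}\,d\Pi(\eta).$$

A population has *common effect* $t$ if $\tau=t$ holds $\Pi$-almost surely.

### 2.1 Preliminaries: The BD-R-Learner on Pairs

Under back-door adjustment, two units from one stratum satisfy

$$\mathbb E\big[(X-X')\{Y-Y'-(X-X')\tau^{\mathrm{BD}}(C)\}\mid C\big]=0.\tag{2}$$

This is the R-Learner equation with the second unit standing in for both nuisance regressions. We seek the smallest FD analogue of (2).

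## 3 A Seven-Unit Front-Door Identity

**Definition 1 (Matched FD Pseudo-Outcome).** Take seven units from one stratum, labeled by the superscripts $\emptyset,0,1,00,01,10,11$. Set $A=1$ if $X^x=x$ and $(X^{xz},Z^{xz})=(x,z)$ for all $x,z$, and set $A=0$ otherwise. With $x^*=X^\emptyset$, define

$$D=(Z^1-Z^0)\,(Y^{x^*1}-Y^{x^*0}).$$

**Lemma 1 (Conditional Mean).** $\mathbb E[A\{D-\tau(C)\}\mid C]=0$, and $\Pr(A=1\mid C)>0$.

The construction mirrors the three stages of the FD-R-Learner. It spends two units on $b$, four on $g$, and one on averaging over $X$. One might expect to reuse some of them, since four units already cover every value of $(X,Z)$. The next theorem rules this out.

**Theorem 1 (Identification Threshold).** Let $K\ge2$ and $k\ge1$.

1. If $k\ge2K+3$, then $P_\Pi^k$ determines $\int w\tau\,d\Pi\big/\int w\,d\Pi$ for a fixed function $w>0$ on $\Theta$. In particular, it determines a common effect.
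2. If $k\le2K+2$, then for every $t\in(0,1/2)$ there are finitely supported populations $\Pi_+$ and $\Pi_-$, with common effects $t$ and $-t$, such that $P^k_{\Pi_+}=P^k_{\Pi_-}$.
3. Two populations with the same one-unit law cannot have common effects more than $1$ apart.

Part 3 is the bound of Manski (1990), which needs neither a mediator nor a second unit. Thus, for a binary mediator, the worst-case diameter of the identified set is **exactly $1$ for $k=1,\dots,6$ and $0$ for $k\ge7$**. With six units, no procedure is guaranteed to find even the sign of a large constant effect. If $K$ is unrestricted, no fixed group size reduces the worst-case diameter.

## 4 The Number of Units for a Tree Formula

An *event tree* is a finite rooted tree in which every internal node $v$ has at least two children and carries a distribution $\eta_v$ on them. A unit is a random path from the root to a leaf. Let $x_v$ be the probability on the edge into $v$, and let $p_v$ be the probability of reaching $v$. The FD tree reveals $X$, then $Z$, then $Y$. Its internal nodes are the root $\emptyset$, two nodes $x$, and $2K$ nodes $xz$.

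**Definition 2 (Tree Formula and Essential Nodes).** A *tree formula* is a nonconstant function $\psi(\eta)$ that is affine in each $\eta_v$ separately. Let $F_v=\{\eta:x_v=0\}$, and let $F_\emptyset$ be the whole parameter space. An internal node $v$ is *essential* if the restriction of $\psi$ to $F_v$ depends on $\eta_v$. Write $\kappa$ for the number of essential nodes.

The setup of §2 carries over with $\tau(C)=\psi(\eta(C))$. The set $\Theta$ consists of the parameters with all edge probabilities positive. Condition (A2) becomes $p_v\ge c_0$ at every internal node, with $c_0$ small enough that some $\eta\in\Theta$ satisfies these inequalities strictly. In (A3) we take $L>\max(1,\sup_\Theta|\psi|)$.

**Definition 3 (Matched Pseudo-Outcome).** Assign one unit to each essential node. Set $A=1$ if every unit passes through its node, and $A=0$ otherwise. When $A=1$, follow each unit from its node until it reaches another essential node or a leaf. Call the nodes that it leaves along the way *read*. At a read node $u$, let $S_u$ be the point mass at the child taken. At every other internal node, let $S_u$ be a fixed point mass. Define $D=\psi(S)$.

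**Theorem 2 (Counting Rule).** Let $\psi$ be a tree formula.

1. For $\kappa$ independent units from $P_\eta$,
$$\Pr(A=1)=w(\eta):=\prod_{v\text{ essential}}p_v,\qquad \mathbb E[D\mid A=1]=\psi(\eta).$$
2. Let $U\subset\Theta$ be nonempty and open. There are finitely supported populations $\Pi_t$ on $U$, indexed by $t$ in a nondegenerate interval, such that $\Pi_t$ has common effect $t$ and $P^{\kappa-1}_{\Pi_t}$ does not depend on $t$.

By part 2, the obstruction remains under strong overlap and when the nuisances vary very little across strata. The rule can be applied by inspection. Below we suppress $C$.

| Estimand | Formula | Essential nodes | $\kappa$ |
|---|---|---|---|
| Observed mean in one arm | $\sum_z q(z\mid1)m(z1)$ | $1$ | $1$ |
| First link ($K=2$) | $b$ | $0,1$ | $2$ |
| Second link at $x$ ($K=2$) | $g(x)$ | $x0,x1$ | $2$ |
| Averaged second link ($K=2$) | $\gamma_g$ | $\emptyset$, all $xz$ | $5$ |
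| Natural direct effect formula | $\sum_z q(z\mid0)\{m(z1)-m(z0)\}$ | $0$, all $1z$ | $K+1$ |
| FD effect on the treated | $\sum_z\{q(z\mid1)-q(z\mid0)\}m(z1)$ | $0,1$, all $1z$ | $K+2$ |
| FD mean under treatment | $\sum_{z,x}q(z\mid1)e_xm(zx)$ | $\emptyset,1$, all $0z$ | $K+2$ |
| FD effect | Eq. (1) | all | $2K+3$ |

## 5 Minimax Error Analysis

Throughout this section, $\psi$ is any tree formula.

### 5.1 Many Strata

**Theorem 3 (Minimax Error for a Common Effect).** Suppose $J$ strata have a common effect $t$ and otherwise arbitrary parameters satisfying (A1)–(A2). For fixed stratum sizes $n_1,\dots,n_J$,

$$\inf_{\hat t}\sup\mathbb E(\hat t-t)^2\asymp\frac1{1+N_\kappa},\qquad N_\kappa=\sum_j n_j\,\mathbb I(n_j\ge\kappa).$$

If instead $n\ge\kappa$ units fall independently and uniformly into the strata, the minimax squared error is of order

$$\min\Big\{1,\ \frac1n+\frac{J^{\kappa-1}}{n^\kappa}\Big\}.$$

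For the FD effect, uniform consistency therefore requires $n\gg J^{6/7}$. For the back-door effect, $n\gg J^{1/2}$ suffices.

### 5.2 Continuous Covariates

With continuous covariates, no two units share a stratum. The number $\kappa$ still governs the rate. Define

$$\epsilon_n(\kappa)=\max\Big\{n^{-\frac1{2+d/\beta}},\ \ n^{-\frac{\kappa}{2+d/\beta+(\kappa-1)d/\alpha}}\Big\}.$$

**Definition 4 (Matched Learner).** Write $\epsilon_n=\epsilon_n(\kappa)$.

1. Partition $[0,1]^d$ into cubic *blocks* of side $H\asymp\epsilon_n^{1/\beta}$. Partition each block into cubic *cells* of side $h\asymp\min(n^{-1/d},\epsilon_n^{1/\alpha})$.
2. Draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $\min(N,n)$ units.
3. In cell $j$, compute $(A_j,D_j)$ from its first $\kappa$ units as in Def. 3. Set $A_j=0$ if it has fewer.
4. In each block, use the cells with $A_j=1$ to fit a polynomial of degree less than $\beta$ by least squares of $D_j$ on the cell center $c_j$. Clip the fit to $[-L,L]$, and return $0$ if the design is singular.

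**Theorem 4 (Minimax Error for a Heterogeneous Effect).** Over all laws satisfying (A1)–(A4), for all large $n$,

$$\inf_{\hat\tau}\sup\mathbb E\|\hat\tau-\tau\|_1\asymp\epsilon_n(\kappa),$$

and the matched learner attains this rate. The lower bound holds even when $C$ is known to be uniform and (A4) is strengthened to $\int|\eta(c+u)-\eta(c)|\,dc\le L|u|^\alpha$.

For every $\kappa\ge2$, the oracle regression rate is attainable exactly when $\alpha\ge d\beta/(2\beta+d)$. Below this common threshold, the exponent strictly decreases with $\kappa$. The FD rate there is

$$n^{-7/(2+d/\beta+6d/\alpha)}.$$

### 5.3 Comparison between the Matched Learner and the FD-R-Learner

**Corollary 1 (Value of Smooth Pathways).** Let $K=2$. In addition to (A1)–(A4), suppose $b$, $g(0\,\cdot)$, $g(1\,\cdot)$ and $\gamma_g$ have $\beta$-Hölder norm at most $L$. Fit $b$ and $g$ by matched learners, and fit $\gamma_g$ by blockwise regression of Jung's pseudo-$g$ on a separate half of the sample. Then

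$$\mathbb E\|\hat b\hat\gamma-\tau\|_1\lesssim\epsilon_n(2).$$

For example, take nuisances of bounded variation, $d=10$ and $\beta=2$. The oracle rate is $n^{-1/7}$. Smooth pathways give $n^{-2/17}$. If only $\tau$ is known to be smooth, no estimator improves on $n^{-7/67}$.

**Practitioner Guidance.** With unrestricted stratum effects, the effective sample size for a common FD effect is the number of units in strata of size at least seven. Smaller strata call for a further assumption, such as a model for the links, or for a different target. A common FD effect on the treated needs only four units.

## 6 Conclusion and Discussion

**Summary.** The front door has a nuisance-free analogue of the R-Learner identity, and it involves exactly seven units. A count of essential nodes gives the corresponding number for every tree formula (Thms. 1 and 2). That number determines the minimax rate both with sparse strata and with discontinuous nuisances (Thms. 3 and 4).

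**Limitations & future work.** (i) *Overlap.* The populations in Thm. 1(2) satisfy positivity, but we do not control their overlap constant. Under (A2), Thm. 2 gives a positive ambiguity without computing its size. (ii) *Constants.* In Def. 1, $\Pr(A=1\mid C)\le2^{-10}$. A practical implementation should average over all labeled subsets of each stratum. We report no experiments. (iii) *Scope.* Thm. 4 does not cover $\alpha>1$, and its lower bound uses discontinuous nuisances. Additional restrictions on the law within a stratum may reduce the required number of units.

---

# Supplement

## A Preliminaries: Polynomials on Event Trees and Blockwise Regression

We use three standard facts. Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

- **Separation** (Rockafellar, 1970, Thm. 11.3). For two disjoint nonempty convex sets in $\mathbb R^M$, some affine function is nonnegative on the first, nonpositive on the second, and not identically zero on their union.
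- **Assouad's lemma** (Tsybakov, 2009, Ch. 2). Let $\omega$ be uniform on a hypercube, and suppose the laws indexed by neighboring vertices have $\mathrm{Hel}^2\le1$. Then every estimator errs on each coordinate of $\omega$ with probability at least $1/16$.
- **Efron–Stein** (Boucheron et al., 2013, Thm. 3.1). If $T$ is a function of independent variables and $T_i$ does not depend on the $i$th variable, then $\mathrm{Var}\,T\le\sum_i\mathbb E(T-T_i)^2$.

Polynomials in $\eta$ are taken on the affine space where each $\eta_v$ sums to one. Dropping one child at each node gives free coordinates. Put $x_\emptyset=1$.

A *form of degree $k$* is a homogeneous polynomial of degree $k$ in the leaf probabilities $p=(p_\ell)$, regarded as a polynomial in $\eta$. Since $p$ ranges over the whole simplex, distinct monomials of the same degree are linearly independent. Since $\sum_\ell p_\ell=1$, a form of degree $k$ is also a form of every larger degree. The law $P^k_\Pi$ is determined by the $\Pi$-expectations of the monomials of degree $k$.

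**Lemma A.1 (Counting Lemma).** Let $Q\ne0$ be a form of degree $k<\kappa$. There are an essential node $v$, integers $o_u\ge0$, and a polynomial $Q'$ such that

$$Q=x_v^{o_v}Q',\qquad Q'|_{F_v}=G\prod_{u\text{ child of }v}x_u^{o_u},$$

where $G$ is a nonzero polynomial on $F_v$ that does not involve $\eta_v$.

*Proof.* Write $Q=\sum_\nu a_\nu p^\nu$ with every $a_\nu\ne0$. Let $\nu(u)$ be the sum of the exponents of the leaves at or below $u$, so that $p^\nu=\prod_u x_u^{\nu(u)}$. Put $o_u=\min_\nu\nu(u)$. At each internal node, the integer

$$\delta_v=o_v-\sum_{u\text{ child of }v}o_u$$

is nonnegative. Telescoping gives $\sum_v\delta_v\le o_\emptyset=k<\kappa$. Hence $\delta_v=0$ for some essential $v$.

Let $Q'=Q/x_v^{o_v}$. On $F_v$, only the terms with $\nu(v)=o_v$ survive. Since $\delta_v=0$, each of them has $\nu(u)=o_u$ at every child $u$ of $v$. This gives the factorization.

It remains to show $G\ne0$. This is clear if $v$ is the root. Otherwise let $v'$ be its parent. The surviving monomials are

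$$p_{v'}^{o_v}\prod_{\ell\text{ not below }v}p_\ell^{\nu_\ell}\prod_{\ell\text{ below }v}p_{\ell\mid v}^{\nu_\ell},$$

where $p_{\ell\mid v}$ is the product of the edge probabilities from $v$ to $\ell$. On $F_v$, the two groups of variables range independently over full simplices. Apart from the common nonzero factor $p_{v'}^{o_v}$, these are distinct monomials of bidegree $(k-o_v,o_v)$. They are therefore linearly independent. ∎

Let $\Phi(\eta)\in\mathbb R^M$ list the monomials of degree $\kappa-1$.

**Lemma A.2 (Spanning Points on Level Sets).** Let $U\subset\Theta$ be nonempty and open. There are $t_0$, $\delta>0$, and smooth curves $\eta^1,\dots,\eta^M:[t_0-\delta,t_0+\delta]\to U$ such that:

1. $\psi(\eta^i(t))=t$;
2. the matrix $W(t)$ with rows $\Phi(\eta^i(t))^\top$ is invertible;
3. with $\mu^\top=M^{-1}\mathbf 1^\top W(t_0)$, the vector $\pi(t)^\top=\mu^\top W(t)^{-1}$ is a probability vector with entries at least $1/(2M)$.

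*Proof.* Choose a coordinate $y$ on which $\psi$ depends. Write $\psi=ay+a'$, where $a\ne0$ and $a'$ are polynomials in the other coordinates. Call $t$ *exceptional* if either

- $a$ and $a'-t$ have a common nonconstant factor, or
- $x_u$ divides $(\psi-t)|_{F_v}$ for some internal node $v$ and some child $u$ of $v$.

A nonconstant polynomial cannot divide two polynomials that differ by a nonzero constant. So only finitely many $t$ are exceptional. The set $\psi(U\cap\{a\ne0\})$ contains an interval. Pick a nonexceptional $t_0$ in it, and let

$$\mathcal S=U\cap\{a\ne0,\ \psi=t_0\}.$$

Suppose a nonzero form $Q$ of degree $\kappa-1$ vanishes on $\mathcal S$. Substituting $y=(t_0-a')/a$ into $Q$ gives a rational function that vanishes on an open set, hence identically. Since $a$ and $a'-t_0$ are coprime, Gauss's lemma shows that $\psi-t_0$ divides $Q$.

Take $v$, $Q'$ and $G$ from Lemma A.1. Since $v$ is essential, $(\psi-t_0)|_{F_v}\ne0$. So $\psi-t_0$ is coprime to $x_v$ and divides $Q'$. Its restriction to $F_v$ is coprime to $x_u$ for each child $u$, and therefore divides $G$. A divisor of $G$ cannot involve $\eta_v$. This contradicts the essentiality of $v$.

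Thus $\Phi(\mathcal S)$ spans $\mathbb R^M$. Choose $M$ points of $\mathcal S$ that give a basis, and move each along $y=(t-a')/a$. Parts 1 and 2 hold for small $\delta$. So does the lower bound in part 3, because $\pi(t_0)=\mathbf 1/M$.

Finally, let $\iota$ be the coefficient vector of the constant form, so that $\Phi^\top\iota\equiv1$. Then $W(t)\iota=\mathbf 1$, and $\pi(t)^\top\mathbf 1=\mu^\top\iota=1$. ∎

**Lemma A.3 (Blockwise Regression).** Let $f$ have $\beta$-Hölder norm at most $L$, and let $r=H/h$ be large enough. Suppose the cells carry independent pairs $(A_j,D_j)$, with $A_j$ binary, $D_j$ uniformly bounded, and

$$\Pr(A_j=1)\asymp\lambda,\qquad \mathbb E[D_j\mid A_j=1]=f(c_j)+\Delta_j.$$

Then step 4 of Def. 4 gives

$$\mathbb E\|\hat f-f\|_1\lesssim H^\beta+h^d\sum_j|\Delta_j|+(r^d\lambda)^{-1/2}.$$

*Proof.* Fix a block $B$. Let $\rho$ list the monomials of degree less than $\beta$, in coordinates that rescale $B$ to the unit cube, and put $\rho_j=\rho(c_j)$. Taylor's theorem gives $\vartheta$ with $|f-\rho^\top\vartheta|\lesssim H^\beta$ on $B$. Define

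$$\Sigma=\frac1{r^d\lambda}\sum_{j\in B}A_j\rho_j\rho_j^\top,\qquad \xi=\frac1{r^d\lambda}\sum_{j\in B}A_j\rho_j(D_j-\rho_j^\top\vartheta).$$

By convergence of Riemann sums, $\mathbb E\Sigma\succeq2c_1I$ for some $c_1>0$. By independence, the entries of $\Sigma$ and $\xi$ have variance $O(1/(r^d\lambda))$. Also,

$$|\mathbb E\xi|\lesssim H^\beta+r^{-d}\sum_{j\in B}|\Delta_j|.$$

On the event $\Sigma\succeq c_1I$, the coefficient error $\Sigma^{-1}\xi$ has norm at most $|\xi|/c_1$. By Chebyshev's inequality, the complement has probability $\lesssim\min\{1,1/(r^d\lambda)\}\le(r^d\lambda)^{-1/2}$, and the clipped fit is bounded there. Multiply by $H^d$ and sum over blocks. ∎

## B Proofs

### B.1 Proof of Lemma 1

The event $A=1$ is an intersection of events that each concern one unit and have positive probability. The units therefore remain independent given $C$ and $A=1$. The two factors of $D$ use disjoint units. Their conditional means are $b(C)$ and $\sum_xe_x(C)g(xC)=\gamma_g(C)$. ∎

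### B.2 Proof of Theorem 1

We first show that, at each internal node $v$, varying $\eta_v$ alone on $F_v$ can move $\tau$ across $[-1/2,1/2]$.

- *Root.* Set $q(1\mid1)=q(0\mid0)=1$ and $m(zx)=\mathbb I(z=x)$. Then $\tau=e_1-e_0$.
- *Node $1$.* Set $e_1=0$, $q(1\mid0)=1/2$ and $m(z0)=\mathbb I(z=1)$. Then $\tau=q(1\mid1)-1/2$.
- *Node $1z$.* Set $q(z\mid1)=0$, $q(z\mid0)=1$, $e_1=1$, and $m(z'1)=1/2$ for $z'\ne z$. Then $\tau=1/2-m(z1)$.

Swapping the treatment labels reverses the sign of $\tau$ and handles the remaining nodes. In particular, all $2K+3$ internal nodes are essential.

**Part 1.** By Thm. 2(1), proved in §B.3, the stated ratio equals $\mathbb E[AD]/\mathbb E[A]$.

**Part 2.** It suffices to treat $k=2K+2=\kappa-1$. Consider the convex hulls of

$$\Phi(\Theta\cap\{\tau=t\})\quad\text{and}\quad\Phi(\Theta\cap\{\tau=-t\}).$$

A common point of these hulls gives the required populations. Suppose they are disjoint. By separation, some nonzero form $Q$ of degree $k$ satisfies $Q\ge0$ on $\Theta\cap\{\tau=t\}$ and $Q\le0$ on $\Theta\cap\{\tau=-t\}$.

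Take $v$, $Q'$ and $G$ from Lemma A.1. Since $t<1/2$, the configurations above give a closed segment in $F_v$ along which only $\eta_v$ varies, with $\tau>t$ at one end and $\tau<-t$ at the other. These strict inequalities survive small perturbations. We may therefore assume that every edge probability other than the one defining $F_v$ is positive on the segment. Since $G$ is a nonzero polynomial free of $\eta_v$, we may also assume that it equals a nonzero constant on the segment. Then $Q'$ has one strict sign there.

If $v$ is not the root, perturb the distribution at its parent so that $x_v>0$. By compactness, a small enough perturbation preserves the sign of $Q'$ and the inequalities at the endpoints.

We now have a segment in $\Theta$ on which $Q=x_v^{o_v}Q'$ has one strict sign, while $\tau$ takes both values $t$ and $-t$. This is a contradiction.

**Part 3.** Let $a_x=\sum_zq(z\mid x)\,m(z,1-x)\in[0,1]$. Expanding (1) gives

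$$\tau-\mathbb E_\eta[(2X-1)(Y-\tfrac12)]=e_0a_1+e_1(1-a_0)-\tfrac12\in[-\tfrac12,\tfrac12].$$

Average over $\Pi$. A common effect lies within $1/2$ of a quantity determined by $P^1_\Pi$. ∎

### B.3 Proof of Theorem 2

**Part 1.** The formula for $\Pr(A=1)$ follows from independence.

At every internal node $u$, draw a child from $\eta_u$ independently, and let $S^*_u$ be the point mass at that child. Since $\psi$ is affine in each argument, $\mathbb E\psi(S^*)=\psi(\eta)$.

A node can be read only by the unit assigned to its nearest essential ancestor, counting the node itself. Different units therefore read disjoint parts of the tree. Given $A=1$, we may generate their recorded steps by following $S^*$. Then $S=S^*$ at every read node.

Fix the values at the read nodes. We show by induction on depth that $\psi$ then does not depend on $\eta_u$ for any unread $u$. Such a node is inessential. There are three cases.

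- If $u$ is the root, the claim is the definition of inessential.
- If its parent is read, the parent points away from $u$, since otherwise $u$ would be read. So $x_u=0$, and the claim follows.
- If its parent is unread, the induction hypothesis lets us change the parent's distribution so that $x_u=0$ without changing $\psi$. The claim follows again.

Hence $\psi(S)=\psi(S^*)$. The same induction shows that a nonconstant $\psi$ has $\kappa\ge1$.

**Part 2.** Using Lemma A.2, let $\Pi_t$ put mass $\pi_i(t)$ at $\eta^i(t)$. It has common effect $t$. Moreover $\int\Phi^\top d\Pi_t=\pi(t)^\top W(t)=\mu^\top$ for every $t$. ∎

### B.4 Proof of Theorem 3

**Upper bound.** Split stratum $j$ into $\lfloor n_j/\kappa\rfloor$ disjoint groups of $\kappa$ units. There are at least $N_\kappa/(2\kappa)$ groups in total. They have $A=1$ independently, each with probability at least $c_0^\kappa$.

Let $T$ be the number of groups with $A=1$. Average their pseudo-outcomes, and return $0$ if $T=0$. Given the indicators, these pseudo-outcomes are independent and bounded with mean $t$. Comparison with a binomial variable gives

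$$\mathbb E(\hat t-t)^2\lesssim\mathbb E\frac1{1+T}\lesssim\frac1{1+N_\kappa}.$$

**Lower bound.** Apply Lemma A.2 to an open set $U$ on which (A2) holds and all leaf probabilities are bounded below. Draw the stratum parameters independently from $\Pi_t$.

A stratum with $n_j<\kappa$ has a law that does not depend on $t$. For each other stratum, reveal its index $i$, which can only increase the Hellinger distance. The weights $\pi_i$ and the leaf probabilities along each curve are Lipschitz in $t$ and bounded below. So this stratum contributes $O((1+n_j)(t-t')^2)$ to the squared Hellinger distance between the mixtures at $t$ and $t'$.

The total is $O(N_\kappa(t-t')^2)$. Apply Assouad's lemma with one coordinate, taking $|t-t'|$ to be a small multiple of $(1+N_\kappa)^{-1/2}$.

**Random strata.** Here

$$\mathbb EN_\kappa=n\Pr\{\mathrm{Bin}(n-1,1/J)\ge\kappa-1\}\asymp n\min(1,n/J)^{\kappa-1}.$$

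Averaging the Hellinger bound over assignments gives the lower bound $1/(1+\mathbb EN_\kappa)$, up to a constant.

Deleting a unit changes $N_\kappa$ by at most $\kappa$, and changes it only if that unit was counted. Efron–Stein gives $\mathrm{Var}\,N_\kappa\le\kappa^2\,\mathbb EN_\kappa$. Chebyshev's inequality then gives $\mathbb E[1/(1+N_\kappa)]\lesssim1/(1+\mathbb EN_\kappa)$. ∎

### B.5 Proof of Theorem 4

Take $H$ and $h$ from Def. 4. Put $r=H/h$, which is an integer, and $\lambda=(nh^d)^\kappa$. The definition of $\epsilon_n$ gives

$$r\to\infty,\qquad nh^d\lesssim1,\qquad h^\alpha\lesssim\epsilon_n,\qquad r^d\lambda=nH^d(nh^d)^{\kappa-1}\asymp\epsilon_n^{-2}.\tag{3}$$

#### Upper bound

The event $N>n$ has exponentially small probability, so we may work with a Poisson sample. The cells are then independent.

Let $p(c)$ be the vector of leaf probabilities at $c$, and let $\bar p_j=\mathbb E[p(C)\mid C\in\text{cell }j]$. The units in cell $j$ are i.i.d. with leaf law $\bar p_j$. Condition (A2) defines a convex set of leaf laws, so $\bar p_j$ satisfies it. Regard $\psi$ as a function of the leaf law. By Thm. 2(1),

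$$\Pr(A_j=1)\asymp\lambda,\qquad \mathbb E[D_j\mid A_j=1]=\psi(\bar p_j).$$

On this convex set, $\psi=\mathbb E[AD]/w$ is a ratio of forms with denominator at least $c_0^\kappa$. Its second derivatives are therefore bounded. Expand $\psi(p(C))$ around $\bar p_j$ and average over the cell. The linear term vanishes, so

$$|\psi(\bar p_j)-\tau(c_j)|\lesssim h^{\min(\beta,1)}+v_j,\qquad v_j=\mathbb E\big[|p(C)-\bar p_j|^2\,\big|\, C\in\text{cell }j\big].$$

The map $\eta\mapsto p$ is Lipschitz. The density bounds and (A4) give

$$h^d\sum_jv_j\lesssim h^{-d}\int_{[-h,h]^d}\int|\eta(c+u)-\eta(c)|^2\,dc\,du\lesssim h^\alpha.$$

Since $\alpha\le\min(\beta,1)$, Lemma A.3 and (3) yield $\mathbb E\|\hat\tau-\tau\|_1\lesssim\epsilon_n$.

#### Lower bound

Let $C$ be uniform, and take the curves of Lemma A.2 with $U$ as in §B.4. Put $\varepsilon=\sigma\epsilon_n$ for a small constant $\sigma\in(0,1)$. Implicit constants below do not depend on $\sigma$.

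Fix a nonzero smooth bump $0\le\phi\le1$ supported inside the unit cube, and let $\phi_B$ be its rescaling to block $B$. For $\omega_B\in\{0,1\}$, define

$$\tau_\omega=t_0+\varepsilon\sum_B\omega_B\phi_B.$$

For small $\sigma$, these functions satisfy (A3). Their Lipschitz constants are $O(\varepsilon/H)$. Flipping one coordinate changes $\tau_\omega$ only on the corresponding block, by order $\varepsilon H^d$ in $L_1$. So Assouad's lemma gives Bayes risk at least $c_2\varepsilon$, with $c_2>0$ independent of $\sigma$, whenever neighboring laws have $\mathrm{Hel}^2\le1$.

Suppose first that $\epsilon_n=n^{-1/(2+d/\beta)}$. Set $\eta(c)=\eta^1(\tau_\omega(c))$. Since $\alpha\le\min(1,\beta)$,

$$|\eta(c+u)-\eta(c)|\lesssim\varepsilon\min(1,|u|/H)\lesssim\sigma|u|^\alpha.$$

Neighboring laws have $\mathrm{Hel}^2\lesssim nH^d\varepsilon^2\lesssim\sigma^2$. This settles the first case.

Otherwise the second term of $\epsilon_n$ is the larger, and $h^\alpha\asymp\epsilon_n$. We construct a random nuisance function in five steps.

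**Step 1: A Markov construction on nested cubes.** Subdivide every cell dyadically $r$ times. A cube of level $l\in\{0,\dots,r\}$ has side $2^{-l}h$. Each cube $R$ has a *value* $t_R$, equal to $\tau_\omega$ at its center, and will receive a random *state* in $\{1,\dots,M\}$. Give each cell a fictitious parent with value $t_0$ and state $1$. For a large constant $L_1$, put

$$a_0=L_1\varepsilon,\qquad a_l=L_1\varepsilon\,2^{-l}/r\quad(1\le l\le r).$$

Consider a level-$l$ cube with value $t'$ whose parent has value $t$. Draw its state from its parent's state using the matrix

$$T=(1-a_l)\,W(t)W(t')^{-1}+a_l\,\mathbf 1\pi(t')^\top.$$

All these transitions use independent randomness.

We check that $T$ is a transition matrix. Its rows sum to one because $W(t)\iota=W(t')\iota=\mathbf 1$. Next, $|t-t'|\lesssim a_l/L_1$ with a constant independent of $L_1$, and $W(t)W(t')^{-1}=I+O(|t-t'|)$. The entries of $\pi(t')$ are at least $1/(2M)$. So $T$ is nonnegative once $L_1$ is fixed large enough and $n$ is large. The state differs from the parent's with probability $O(a_l)$.

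By construction, $TW(t')=(1-a_l)W(t)+a_l\mathbf 1\mu^\top$. Hence every form $G$ of degree at most $\kappa-1$ satisfies

$$\sum_{i'}T_{ii'}\,G(\eta^{i'}(t'))=(1-a_l)\,G(\eta^i(t))+a_l\bar G,\qquad \bar G=\frac1M\sum_{i'}G(\eta^{i'}(t_0)).\tag{4}$$

The right side does not involve $t'$.

Let $s(c)$ be the state of the finest cube containing $c$, and set

$$\eta(c)=\eta^{s(c)}(\tau_\omega(c)).$$

Then $\psi(\eta(c))=\tau_\omega(c)$ everywhere, and (A1)–(A3) hold.

**Step 2: Regularity of the nuisance.** Call a cube *switched* if its state differs from its parent's. Let $\mathrm{Vol}$ and $\mathrm{Per}$ be the sums of the volumes and of the surface areas of all switched cubes. Then

$$\mathbb E\,\mathrm{Vol}\lesssim\sum_la_l\lesssim\varepsilon,\qquad \mathbb E\,\mathrm{Per}\lesssim\sum_l\frac{a_l2^l}{h}\lesssim\frac\varepsilon h.$$

If $s(c)\ne s(c+u)$, some switched cube contains exactly one of the two points. The set of such $c$ has volume $\lesssim\min(\mathrm{Vol},\,|u|\,\mathrm{Per})$. Elsewhere, $|\eta(c+u)-\eta(c)|\lesssim\varepsilon\min(1,|u|/H)$. Thus, simultaneously for all $u$,

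$$\int|\eta(c+u)-\eta(c)|\,dc\lesssim(\mathrm{Vol}+h\,\mathrm{Per}+\varepsilon)\min(1,|u|/h)\le\frac{\mathrm{Vol}+h\,\mathrm{Per}+\varepsilon}{h^\alpha}\,|u|^\alpha.$$

The last coefficient has expectation $O(\sigma)$. By Markov's inequality, the strengthened form of (A4) fails with probability $O(\sigma)$. That form implies (A4), because $|\eta(c+u)-\eta(c)|\le1$.

**Step 3: Cells with fewer than $\kappa$ units.** Fix $k<\kappa$ locations in a cell, and fix a leaf for each. First replace $\tau_\omega(c)$ by the value of the finest cube containing $c$. We claim that the probability of observing the chosen leaves, averaged over the states, then does not depend on $\omega$.

Let a cube $R$ contain $k_R$ of the locations. We show by backward induction on the level that the probability of their leaves, given that $R$ has state $i$, equals

$$G_R(\eta^i(t_R)),$$

where $G_R$ is a form of degree $k_R$ that does not depend on $\omega$.

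At the finest level, $G_R$ is a monomial. If the children $R'$ of $R$ have level $l$, conditional independence and (4) give

$$G_R=\prod_{R'}\big\{(1-a_l)G_{R'}+a_l\bar G_{R'}\big\}.$$

This is a form of degree $\sum_{R'}k_{R'}=k_R$, and it does not depend on $\omega$. One more use of (4) reaches the fictitious parent, where the form is evaluated at $\eta^1(t_0)$. This proves the claim.

Undoing the replacement changes each probability by $O(\varepsilon2^{-r})$. Leaf probabilities are bounded below. So, given the locations, the laws under any two values of $\omega$ have $\mathrm{Hel}^2\lesssim\varepsilon^24^{-r}$.

**Step 4: Cells with at least $\kappa$ units.** Fix $k\ge\kappa$ locations. With probability $1-O(k\varepsilon)$, all of them have state $1$. On this event, their parameters are within $O(\varepsilon)$ of $\eta^1(t_0)$.

Under every $\omega$, each configuration of leaves therefore has probability within $O(k\varepsilon)$ of its probability under $P_{\eta^1(t_0)}^{\otimes k}$. It also has probability at least $c_3^k$ for some $c_3>0$. Summing over configurations shows that the laws under any two values of $\omega$ have $\mathrm{Hel}^2\le L_2^k\varepsilon^2$, for a constant $L_2$.

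**Step 5: Conclusion.** Take a $\mathrm{Poisson}(2n)$ sample. Given $\omega$, the cells are independent under the mixture over states. The counts and locations have the same law for all $\omega$. Flipping $\omega_B$ affects only the $r^d$ cells of $B$. By Steps 3 and 4 and by (3), neighboring mixtures satisfy

$$\mathrm{Hel}^2\lesssim r^d\varepsilon^2\Big\{4^{-r}+\sum_{k\ge\kappa}\frac{(2L_2nh^d)^k}{k!}\Big\}\lesssim\varepsilon^2(1+r^d\lambda)\lesssim\sigma^2.$$

For small $\sigma$, the Bayes risk is therefore at least $c_2\varepsilon$.

Now let $\hat\tau$ be any estimator based on $n$ units. Clip it to $[t_0,t_0+\varepsilon]$. This does not increase its loss against any $\tau_\omega$, and it bounds that loss by $\varepsilon$. Apply it to the first $n$ units of the Poisson sample, returning $t_0$ if there are fewer. By Step 2,

$$c_2\varepsilon\le\sup\mathbb E\|\hat\tau-\tau\|_1+\varepsilon\,\big\{O(\sigma)+\Pr(\mathrm{Poisson}(2n)<n)\big\},$$

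where the supremum is over the strengthened model with uniform $C$. Choosing $\sigma$ small and $n$ large gives $\sup\mathbb E\|\hat\tau-\tau\|_1\ge c_2\sigma\epsilon_n/2$. ∎

### B.6 Proof of Corollary 1

The formulas $b$, $g(0)$ and $g(1)$ each have $\kappa=2$. By Thm. 4, matched learners on the first half of the sample estimate them with $L_1$ risk $O(\epsilon_n(2))$.

Jung's pseudo-$g$ is

$$(1-\hat e_1)\,\hat g(0C)+\hat e_1\,\hat g(1C)+(X-\hat e_1)\{\hat g(1C)-\hat g(0C)\}.$$

It equals $\hat g(XC)$ for every choice of $\hat e_1$.

On a Poisson subsample of the second half, use the blocks and cells for $\kappa=2$. Let $A_j$ indicate that cell $j$ is nonempty, and let $D_j$ be $\hat g(XC)$ at its first unit. Given the first half, Lemma A.3 applies with $f=\gamma_g$, with $\lambda=nh^d\gtrsim(nh^d)^2$, and with

$$h^d\sum_j|\Delta_j|\lesssim h^{\min(\beta,1)}+\sum_x\|\hat g(x\,\cdot)-g(x\,\cdot)\|_1.$$

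Hence $\mathbb E\|\hat\gamma-\gamma_g\|_1\lesssim\epsilon_n(2)$. All factors are bounded, so

$$\|\hat b\hat\gamma-\tau\|_1\lesssim\|\hat b-b\|_1+\|\hat\gamma-\gamma_g\|_1.$$

Taking expectations completes the proof. ∎
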